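# A Short Convergence Proof for an Amended SL\* Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cassel, Howar, Jonsson and Steffen state that their algorithm $SL^*$ learns a regular data language with $O(tr)$ equivalence queries and $O(t^2r+trm)$ tree queries. Here the learned automaton has $t$ transitions and at most $r$ registers per location, and $m$ bounds the length of counterexamples. We give a short proof of an amended form of this theorem, with the sharper bounds $O(t+nr)$ and $O((t+m)(t+nr))$, where $n\le t$ is the number of locations. We assume finitely many relations, and a tree oracle whose guards change only by becoming finer and more numerous. We also give $SL^*$ a fallback for when its own steps supply no suffix. Examples show that the theorem is false if any one of these three amendments is omitted. Under the same assumptions, the accompanying Myhill–Nerode theorem is a corollary.

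## 1 Introduction

Register automata describe components whose control flow depends on stored data, such as identifiers and sequence numbers. The algorithm $SL^*$ of Cassel et al. [3] learns them from equivalence queries and *tree queries*. The answer to a tree query is a decision tree that classifies certain continuations of a given prefix.

The convergence argument in [3] is a sketch. It relies on a Myhill–Nerode theorem, stated there without proof, and on a semantic comparison of trees along a counterexample. In this paper we replace both by three short lemmas. The theorem of [3] is false as printed, so we make three amendments:

1. When the printed steps supply no suffix, the algorithm uses a fallback. Executions in which they always supply one are unchanged.
2. The condition on guards is stated in the stronger form in which the argument of [3] uses it.
3. The theory has finitely many relations.

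As in [3], we count queries and not their sizes. The fallback may add many suffixes at once.

**Illustrating example.** Let $\mathcal L_0$ consist of the sequences of natural numbers of the forms $d\,d$ and $d\,1\,f$. The words of length two can be classified without testing whether the first value is $1$, and so can the words of length three. The test is needed only for both lengths together, because $1\,1$ fits both patterns. The printed algorithm analyzes a counterexample one suffix at a time, and can miss this test forever.

**Main ideas.** We analyze a counterexample with suffix sets that all contain the current one. If the guards and renamings along the run remain valid for these sets, then the run is literally a path in one of the oracle's trees, so its verdict is correct. Each counterexample therefore invalidates a transition. This reveals a location, a guard or a register, or else destroys a symmetry between registers. Counting these events gives termination and the query bounds at once. No canonical automaton has to be constructed, and no two trees are compared semantically.

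**Related work.** The framework, the algorithm and the kinds of progress to be counted are from [3], which builds on Angluin [1] and refers to Howar [8] for symmetries. Following a counterexample through representative prefixes is due to Rivest and Schapire [12]. Our suffix sets combine Angluin's prefixing of known suffixes with Maler and Pnueli's use of all suffixes of a counterexample [9].

Shrinking symmetry groups also measure progress in learning nominal automata [10]; see [7] for recent bounds in that setting. Murawski, Ramsay and Tzevelekos [11] applied Babai's bound on subgroup chains [2] to register automata, and we use it in the same way. Vaandrager and Midya [13] prove a different Myhill–Nerode theorem, for symbolic traces.

The journal version of [3] is [4]. The later algorithms $SL^\lambda$ [5] and $SL^\lambda_=$ [6] save tests by using classification trees and further consistency rules. Our negative examples concern the text of [3] only.

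**Outline.** Secs. 2 and 3 fix the model. Sec. 4 contains the algorithm and the whole proof. Sec. 5 justifies the amendments, and Sec. 6 concludes.

## 2 Preliminaries

**Theories and data languages.** Fix an infinite domain $\mathcal D$, a set $\mathcal R$ of relations on it, and a finite nonempty set $\Sigma$ of actions. A *data word* has the form $w=\alpha_1(d_1)\cdots\alpha_k(d_k)$ with $\alpha_i\in\Sigma$ and $d_i\in\mathcal D$. We write $Acts(w)=\alpha_1\cdots\alpha_k$, and $\nu_w$ for the valuation $x_i\mapsto d_i$. A *data language* is a set of data words in which membership depends only on the actions and on which relations hold between which positions.

**Register automata.** A *register automaton* has finitely many locations, one of them initial. Each location has a label $+$ or $-$ and a finite set of registers. There are finitely many transitions. A transition from $l$ to $l'$ carries

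- an action $\alpha$ with a formal parameter $p$,
- a *guard*, which is a conjunction of $\mathcal R$-literals over $p$ and the registers of $l$, regarded as a set of literals, and
- an *assignment*, which gives each register of $l'$ the value of $p$ or of a register of $l$.

The transition can read $\alpha(d)$ if its guard holds for $p=d$ and the current register values. If a location has $\alpha$-transitions, the disjunction of their guards must be valid.

The *verdict* of a run is the label of its last location. The automaton is *simple* (an SRA) if its initial location has no registers and all runs over the same word have the same verdict.

## 3 Tree Queries

**Symbolic decision trees.** Fix a data language $\mathcal L$. The letters $V$ and $W$ denote finite subsets of $\Sigma^*$, whose elements are called *suffixes*. Put $\alpha^{-1}V=\{v:\alpha v\in V\}$.

For a data word $u$, a *$(u,V)$-tree* is a tree-shaped register automaton with the following properties.

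- Its root registers are among $x_1,\dots,x_{|u|}$. The $j$-th transition on a path may store $p$ in $x_{|u|+j}$, and otherwise only copies registers under their own names.
- For every data word $v$ with $Acts(v)\in V$, it has a run over $v$ from $\nu_u$. Every such run has verdict $+$ if $uv\in\mathcal L$, and $-$ otherwise.

Two trees are *isomorphic under* a bijection $\gamma$ between their root registers if $\gamma$ extends to a renaming of all registers that turns the first tree into the second.

**Tree oracles.** Suppose that a $(u,V)$-tree $T(u,V)$ is given for all $u$ and $V$. We write

- $X(u,V)$ for its set of root registers,
- $G(u,V)$ for the set of action–guard pairs $(\alpha,g)$ on its initial transitions, and
- $\mathrm{Iso}(u,u',V)$ for the set of bijections $X(u,V)\to X(u',V)$ under which $T(u,V)$ is isomorphic to $T(u',V)$.

Isomorphisms can be composed and inverted, so $\mathrm{Aut}(u,V)=\mathrm{Iso}(u,u,V)$ is a group. Each initial guard $g$ has a *representative value* $\mathsf d_u^g$, which satisfies $g$ under $\nu_u$ and depends only on $u$ and $g$.

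**Definition 1.** The map $T$ is a *tree oracle* if the following hold for all $u,u'$ and all $V\subseteq W$.

- **(O1)** $X(u,V)\subseteq X(u,W)$, and every member of $\mathrm{Iso}(u,u',W)$ restricts to a member of $\mathrm{Iso}(u,u',V)$.
- **(O2)** If $T(u,V)$ has initial $\alpha$-guards, then every initial $\alpha$-guard of $T(u,W)$ implies one of them under $\nu_u$. Moreover, either $G(u,W)=G(u,V)$ or $|G(u,W)|>|G(u,V)|$.
- **(O3)** The subtree of $T(u,V)$ below an initial transition $(\alpha,g)$ is isomorphic, under the identity, to $T(u\alpha(\mathsf d_u^g),\alpha^{-1}V)$. □

Conditions (O1) and (O3) are conditions 1 and 3 of [3, Def. 3]. We have corrected a misprint in the first, and made explicit that registers persist.

Condition 2 of [3] literally asks only that each old guard be implied by some new one. However, the counterexample analysis there uses the first sentence of (O2), and the query count uses the second. Sec. 5 shows that the literal wording is not enough.

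Write $u\equiv u'$ if some renaming of registers induces a member of $\mathrm{Iso}(u,u',V)$ for every $V$. The language $\mathcal L$ is *regular*, relative to $T$, if $\equiv$ has finite index.

**Theorem 1 (Myhill–Nerode).** Let $\mathcal R$ be finite, and let $\mathcal L$ be regular relative to an oracle satisfying (O1)–(O3). Then some SRA accepts exactly $\mathcal L$.

We deduce this at the end of Sec. 4 and do not use it before then.

## 4 The SL\* Algorithm

The learner keeps a set $U$ of *short prefixes* and a set $V$ of suffixes. Its *table* holds the trees $T(u,V)$ for $u\in U\cup U^+$, where
$$U^+=\{u\alpha(\mathsf d_u^g): u\in U,\ (\alpha,g)\in G(u,V)\}.$$

Algorithm 1 is $SL^*$ written as a single loop. The fallback consists of line 13 and a default choice in line 6. The notation is explained below.

**Algorithm 1.** $SL^*$ with fallback

```
 1  U ← {ε};  V ← {ε} ∪ Σ
 2  loop
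 3     query T(u,V) for all u ∈ U, and then for all u ∈ U⁺
 4     if this table is not closed or not register-consistent then
 5        if some e ∈ U⁺ matches no short prefix then U ← U ∪ {e}
 6        if some e = uα(d) ∈ U⁺ has a missing register then V ← V ∪ αV°
 7     else
 8        submit the hypothesis H; if there is no counterexample, return H
 9        take a wrong run τ_1 … τ_k of H over the counterexample
10        for i = 1, …, k do          (optionally stop at the first addition)
11           if g_i refines no initial α_i-guard of T(u_{i-1}, V_{i-1})
                then V ← V ∪ V_{i-1}
12           if γ_i does not restrict to a member of Iso(e_i, u_i, V_i)
                then V ← V ∪ V_i
13        if nothing was added then V ← a refuting set W_j from Lemma 1
```

**Hypothesis construction (lines 3–6).** A word $e$ *matches* $u'$ if $\mathrm{Iso}(e,u',V)\ne\emptyset$. The table is *closed* if every $e\in U^+$ matches a short prefix. Distinct short prefixes never match each other: this holds when line 5 adds one, and (O1) preserves it as $V$ grows.

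A register $x_j\in X(e,V)$ of $e=u\alpha(d)\in U^+$ is *missing* if $j\le|u|$ and $x_j\notin X(u,V)$. The table is *register-consistent* if no register is missing.

In line 6, $V^\circ$ is any subset of $V$ with $x_j\in X(e,V^\circ)$. The choice in [3] is a singleton. Since the oracle conditions do not promise one, we allow the default $V^\circ=V$, which needs no query. Like [3], we do not charge for finding a smaller set.

A closed and register-consistent table defines a hypothesis $\mathcal H$. Its locations are the short prefixes, with $\epsilon$ initial. Location $u$ has the registers $X(u,V)$, and is labeled $+$ iff $u\in\mathcal L$.

For each $(\alpha,g)\in G(u,V)$, put $e=u\alpha(\mathsf d_u^g)$, let $u'$ be the short prefix that $e$ matches, and choose any $\gamma\in\mathrm{Iso}(e,u',V)$. Then $\mathcal H$ has an $\alpha$-transition from $u$ to $u'$ with guard $g$. For $x_j\in X(e,V)$, it assigns
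$$\gamma(x_j):=x_j\quad\text{if } j\le|u|,\qquad\qquad \gamma(x_j):=p\quad\text{if } j=|u|+1.$$
This is well defined because no register is missing.

We record the transition as $\tau=\langle u,\alpha,g,e,\gamma,u'\rangle$. A set $W\supseteq V$ *refutes* $\tau$ if
$$(\alpha,g)\notin G(u,W)\qquad\text{or}\qquad\gamma\notin\mathrm{Iso}(e,u',W).$$

**Hypothesis validation (line 8).** A *counterexample* is a word over which $\mathcal H$ has a *wrong* run, that is, a run whose verdict disagrees with $\mathcal L$. The hypothesis has no initial registers, and it has a run over every word because $\Sigma\subseteq V$. So if there is no counterexample, $\mathcal H$ is an SRA for $\mathcal L$.

**Counterexample analysis (lines 9–13).** Let $\sigma=\alpha_1(d_1)\cdots\alpha_k(d_k)$ be a counterexample. Let its wrong run pass through the location–valuation pairs $\langle u_0,\nu_0\rangle,\dots,\langle u_k,\nu_k\rangle$, using the transitions $\tau_i=\langle u_{i-1},\alpha_i,g_i,e_i,\gamma_i,u_i\rangle$. Let $v_i$ be $\sigma$ without its first $i$ symbols, and put $V_i=\{Acts(v_i)\}$.

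Lines 11 and 12 are the tests of [3], where "refines" means "implies under $\nu_{u_{i-1}}$". If either test succeeds at position $i$, the resulting suffix set refutes $\tau_i$. This follows from (O2) for line 11 and from (O1) for line 12.

For line 13, define
$$W_0=\{\epsilon,\ \alpha_1,\ \alpha_1\alpha_2,\ \dots,\ \alpha_1\cdots\alpha_k\}\cdot V,\qquad W_i=\alpha_i^{-1}W_{i-1}.$$
Every $W_i$ contains $V$, since $W_0$ contains $\alpha_1\cdots\alpha_iV$.

**Lemma 1.** Some $\tau_i$ is refuted by $W_{i-1}$ or by $W_i$.

*Proof.* Suppose not. Then, for $1\le i\le k$,
$$(\alpha_i,g_i)\in G(u_{i-1},W_{i-1})\qquad\text{and}\qquad\gamma_i\in\mathrm{Iso}(e_i,u_i,W_i).$$
In particular $X(u_i,W_i)=X(u_i,V)$, since both are the range of $\gamma_i$. For $i=0$ both sets are empty.

We show by downward induction on $i$ that $T(u_i,W_i)$ has a run over $v_i$ from $\nu_i$ whose verdict is the label of $u_k$ in $\mathcal H$. For $i=k$ the empty run will do, because $\epsilon\in W_k$.

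Given such a run for some $i>0$, the isomorphism turns it into a run of $T(e_i,W_i)$ from $\nu_i\circ\gamma_i$. By (O3), this tree is the subtree of $T(u_{i-1},W_{i-1})$ below the transition $(\alpha_i,g_i)$. That transition can read $\alpha_i(d_i)$ from $\nu_{i-1}$, because $\tau_i$ can. It produces the valuation $\nu_i\circ\gamma_i$, by the definition of the assignment of $\tau_i$. Prepending this step gives the run for $i-1$.

For $i=0$ we obtain a run of $T(\epsilon,W_0)$ over $\sigma$ with the wrong verdict. This is impossible, since $Acts(\sigma)\in W_0$. □

Thus lines 9–13 always replace $V$ by a set that refutes a transition. They query only $u_i$ and $e_i$ with the sets $V_i$ and $W_i$, which takes at most $4k+2$ tree queries.

**Progress.** The *profile* of $u$ at $V$ is the triple $\langle G(u,V),\,X(u,V),\,\mathrm{Aut}(u,V)\rangle$.

**Lemma 2.**
(a) An update in line 6 changes the profile of a short prefix.
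(b) If $W$ refutes a transition of $\mathcal H$, then replacing $V$ by $W$ changes the profile of a short prefix or yields a table that is not closed.

*Proof.* (a) Let $x_j$ be the missing register of $e=u\alpha(\mathsf d_u^g)$, and put $W=V\cup\alpha V^\circ$. If $(\alpha,g)\notin G(u,W)$, we are done. Otherwise, by (O3), $T(e,\alpha^{-1}W)$ lies directly below the root of $T(u,W)$. It has $x_j$ as a root register by (O1), since $V^\circ\subseteq\alpha^{-1}W$. As $j\le|u|$, this register is copied from the root above. Hence $x_j\in X(u,W)\setminus X(u,V)$.

(b) Suppose that no profile changes and the new table is closed. Let $\langle u,\alpha,g,e,\gamma,u'\rangle$ be any transition of $\mathcal H$. Then $(\alpha,g)\in G(u,W)$, so $e$ remains in $U^+$. Hence there are $u''\in U$ and $\delta\in\mathrm{Iso}(e,u'',W)$.

Since $X(u'',W)=X(u'',V)$, the restriction of $\delta$ given by (O1) is $\delta$ itself. Thus $\gamma\delta^{-1}\in\mathrm{Iso}(u'',u',V)$. Distinct short prefixes do not match, so $u''=u'$ and
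$$\gamma\delta^{-1}\in\mathrm{Aut}(u',V)=\mathrm{Aut}(u',W).$$
It follows that $\gamma=(\gamma\delta^{-1})\delta\in\mathrm{Iso}(e,u',W)$. So $W$ refutes no transition. □

We use one outside fact, due to Babai [2]: *for $r\ge2$, a strictly descending chain of subgroups of the symmetric group $S_r$ has at most $2r-3$ steps.* It only saves a logarithmic factor. Lagrange's theorem gives $\log_2 r!$ in its place, which already suffices for termination and for Theorem 1.

**Lemma 3.** Let $V^0\subseteq\dots\subseteq V^s$ and $|X(u,V^s)|\le r$. Along this chain, the profile of $u$ changes at most $|G(u,V^s)|+3r$ times.

*Proof.* By (O2), the guards change at most $|G(u,V^s)|$ times. By (O1), the registers change at most $r$ times.

Let $\Gamma_j$ be the group of those permutations of $X(u,V^s)$ that restrict to a member of $\mathrm{Aut}(u,V^j)$. Then $\Gamma_0\supseteq\dots\supseteq\Gamma_s$ by (O1). Every member of $\mathrm{Aut}(u,V^j)$ extends to a member of $\Gamma_j$. So a step that changes the automorphisms but not the registers makes $\Gamma_j$ strictly smaller. There are at most $2r$ such steps. □

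**Correctness and termination.** Let $\mathcal R$ be finite and $\mathcal L$ regular. During an execution, the three numbers
$$|U|,\qquad \sum_{u\in U}|G(u,V)|,\qquad \max_{u\in U}|X(u,V)|$$
never decrease. They are also bounded. Short prefixes lie in distinct classes of $\equiv$, so only finitely many ever occur. Each short prefix $u$ has at most $|u|$ registers, and there are finitely many guards over these. This is our only use of the finiteness of $\mathcal R$.

Let $n$, $t$ and $r$ be the eventual values of the three numbers. By Lemma 3, there are at most $t+3nr$ profile changes in total.

By Lemma 2, every update in line 6 causes a profile change. Every counterexample either causes one or makes the next iteration add one of the $n-1$ new short prefixes. Allowing for one successful query, the updates in line 6 and the equivalence queries together number at most
$$K=n+t+3nr.$$

Every other iteration adds a short prefix. The algorithm therefore stops within $K+n-1\le 2K$ iterations. It returns an SRA for $\mathcal L$ with $n$ locations, $t$ transitions and at most $r$ registers per location.

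**Complexity.** Every location has an outgoing transition, so $n\le t$. Line 3 costs at most $n+t\le2t$ tree queries per iteration. A counterexample of length at most $m$ costs at most $4m+2$ more. The total is at most $(4t+4m+2)K$. We have proved the following.

**Theorem 2.** Let $\mathcal R$ be finite, and let $\mathcal L$ be regular relative to an oracle satisfying (O1)–(O3). For all choices of counterexamples and renamings, Algorithm 1 terminates with an SRA for $\mathcal L$. Suppose that this SRA has $n$ locations, $t$ transitions and at most $r$ registers per location, and that counterexamples have length at most $m$. Then the algorithm makes
$$O(t+nr)\ \text{equivalence queries}\qquad\text{and}\qquad O\big((t+m)(t+nr)\big)\ \text{tree queries.}$$
For $r\ge1$, these are within $O(tr)$ and $O(t^2r+trm)$, respectively. □

The count in [3] presupposes that the printed steps always supply a suffix. Every such execution is an execution of Algorithm 1, so Theorem 2 covers it without any fallback.

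*Proof of Theorem 1.* Run Algorithm 1, answering each equivalence query with a counterexample whenever one exists. By Theorem 2, it returns an SRA for $\mathcal L$. □

## 5 Necessity of the Amendments

Nothing in Sec. 4 depends on this section. All examples have $\mathcal D=\mathbb N$ and a single action. We write a word as its sequence of values and a suffix as its length. The representative of a guard is the least value satisfying it, which meets the requirement on representatives in [3].

**The fallback.** Let $\mathcal R$ consist of equality and the constant $1$, and let
$$\mathcal L_0=\{d\,d: d\in\mathbb N\}\cup\{d\,1\,f: d,f\in\mathbb N\}.$$
Label the root of $T(u,V)$ with $+$ iff $0\in V$ and $u\in\mathcal L_0$. If $V\subseteq\{0\}$, the tree has no transitions. Otherwise its initial guards are given by the first applicable row below, and its subtrees by (O3). The root has the register $x_1$ in rows 2 and 3, and no register otherwise.

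| Row | Prefix | Condition | Initial guards |
|---|---|---|---|
| 1 | $\epsilon$ | $2,3\in V$ | $p=1$; $\ p\ne1$ |
| 2 | $d\ne1$ | $1,2\in V$ | $p=x_1$; $\ p\ne x_1\wedge p=1$; $\ p\ne x_1\wedge p\ne1$ |
| 3 | $d\ne1$ | $1\in V$ | $p=x_1$; $\ p\ne x_1$ |
| 4 | $d$ | $1\in V$ or $2\in V$ | $p=1$; $\ p\ne1$ |
| 5 | any | none | true |

These are $(u,V)$-trees. After two values, membership depends only on the length of the continuation. After one value $d$, the guards decide $p=d$ if $1\in V$, and decide $p=1$ if $2\in V$. Below $\epsilon$, the tree of the representative $0$ is correct for every first value unless it uses row 2. In that case it is correct for all values except $1$, which row 1 separates.

Condition (O2) and the persistence of registers can be read from the table. For the rest of (O1), let $V\subseteq W$, and let $u\ne u'$ have isomorphic trees at $W$. A tree of $\epsilon$ that branches at all branches below its root, and no other tree does so. This leaves two cases.

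- Both trees are paths. The trees at $V$ then arise by truncating them and resetting the labels at depths outside $V$ to $-$.
- Both prefixes have length one. Then both differ from $1$, or $1\notin W$. In either case $T(u,V)=T(u',V)$.

There are at most seven classes: those of $\epsilon$, $0$ and $1$, and four for longer words.

Now run the printed algorithm. With $V=\{0,1\}$, the first hypothesis has the locations $\epsilon$, $0$, $0\,0$ and $0\,1$, and wrongly accepts $0\,2\,0$. On this counterexample, line 11 adds the suffix $2$, and nothing else is added.

The second hypothesis moves from $\epsilon$ to location $0$ under the guard true, and uses row 2 there. On $1\,1\,0\in\mathcal L_0$, it takes the guard $p=x_1$ to location $0\,0$ and then rejects.

For this counterexample, the only $V_i$ not already contained in $V$ is $V_0=\{3\}$. Only line 11 with $i=1$ could add it. But $T(\epsilon,\{3\})$ has the single initial guard true, so nothing is added. Without line 13, the same hypothesis and counterexample can repeat forever.

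**Finitely many relations.** For $j\in\{0,1\}$, let $A_j$ have a rejecting location with one register $x$, and two sinks.

- If $p=\max(x-1,0)$, it stays in this location and sets $x:=p$.
- If $p=\max(x,j)+1$, it moves to the accepting sink.
- Otherwise it moves to the rejecting sink.

Each guard is satisfiable for every $x$. Started with $x=d$, the automata $A_0$ and $A_1$ agree on words of length at most $d$, and disagree on some word of length $d+1$.

For $S\subseteq\mathbb N$, let $\mathcal L_S$ consist of the words $d\,w$ such that $A_j$ accepts $w$ from $x=d$, where $j=1$ iff $d\in S$. Different sets $S$ give different languages. Let $\mathcal R$ consist of the three binary relations above and all constants.

Put $k=\max(V\cup\{0\})$. For $u\ne\epsilon$, let $T(u,V)$ unfold the location reached by $u$ to depth $k$. For $\epsilon$, use a rejecting root. If $k\ge1$, give it the guards $p=0,\dots,p=k-1$ and the conjunction of their negations, with subtrees given by (O3).

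The last subtree is correct for all $d\ge k$, because $A_0$ and $A_1$ agree to the required depth. Condition (O2) is immediate. There are five kinds of prefixes: $\epsilon$, those that end in either register location, and those that end in an accepting or a rejecting sink. Prefixes of the same kind are equivalent, and different kinds have nonisomorphic trees once $k\ge1$. This gives (O1) and regularity.

There are uncountably many languages $\mathcal L_S$, but only countably many SRAs over $\mathcal R$. So both theorems fail for this infinite $\mathcal R$.

**The condition on guards.** In the previous example, take $S=\{1,\dots,N\}$. Replace the guards at $\epsilon$ by
$$p=0,\qquad p=1,\qquad Q_k(p),\qquad \neg Q_k(p),$$
where $Q_k(p)$ means $1\le p\le\min(k,N)$. Only finitely many relations are now needed. The trees are still correct, and (O1), (O3) and regularity hold as before. The literal condition 2 of [3] also holds, since each of these guards is implied by $p=0$ or by $p=1$.

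Every hypothesis has at most 12 transitions and at most one register per location. While $k<N$, it sends the value $k+1$ to $A_0$, and so has a counterexample of length $k+3$. Processing this counterexample raises $k$ to at most $2k+3$, even with the fallback. Hence the number of equivalence queries is unbounded as $N$ grows, although $t$ and $r$ stay bounded.

## 6 Conclusions

For finitely many relations and oracles satisfying (O1)–(O3), the convergence of $SL^*$ with the fallback follows from one induction along a run and one count of changes to the table. The same argument gives the Myhill–Nerode theorem and improves the factor $tr$ to $t+nr$.

Line 13 can multiply the number of suffixes by up to $m+1$. We leave open whether, for every such oracle, a fallback that adds only polynomially many suffixes in total achieves the same query bounds.
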